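# A Short Proof that Linear Cutoff Times Suffice to Tune RLS$_k$ for OneMax

Claude

*Autonomous unpublished manuscript*

## Abstract

The cutoff time of an algorithm configurator limits how long each candidate configuration may run. Hall, Oliveto and Sudholt proved that the configurator ParamRLS-F finds the optimal neighbourhood size $k=1$ of RLS$_k$ on OneMax for every cutoff time $\kappa\ge 4n$. Their proof propagates confidence intervals through 80 periods by computer and then applies a negative drift theorem. We give a short proof that can be checked by hand. It compares the times at which two configurations reach the same fitness. A single Chernoff bound shows that these times are close to elementary integrals, and it remains to compare the integrals. The argument applies to all $\kappa\ge cn$ with constant $c>c^*\approx 0.763$, where $c^*$ is the positive solution of $e^c=1+3c/2$. This constant is best possible.

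**Keywords:** Algorithm configuration, cutoff time, runtime analysis, fixed-budget analysis

## 1 Introduction

The performance of a search heuristic can depend heavily on its parameters, and the choice of their values is often left to an *algorithm configurator* such as ParamILS [8]. A configurator compares candidate values by running the heuristic for a limited number of iterations, the *cutoff time* $\kappa$. Short runs make tuning cheap, but they may favour a configuration that starts quickly and finishes slowly. One would therefore like to know how short the runs can be.

Hall, Oliveto and Sudholt [4] began the rigorous study of this question. They considered a hill-climbing configurator, ParamRLS, that tunes the number $k$ of bits flipped by randomised local search (RLS$_k$). Their central and most demanding result concerns the fitness-based variant ParamRLS-F on OneMax with $k\in\{1,\dots,5\}$. For every $\kappa\ge4n$, the configurator reaches $k=1$ within 8 evaluations in expectation, and it returns this value with overwhelming probability [4, Theorem 4.5]. They derive this from four comparisons: RLS$_1$ beats RLS$_2$ and RLS$_3$, and RLS$_3$ beats RLS$_4$ and RLS$_5$ [4, Theorem 4.4]. The work was later extended in a journal article [5].¹

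The proof of the comparisons in [4] has two stages. First, the initial $4n$ iterations are split into 80 periods. Recurrences bound the fitness after each period from above and below, and a program evaluates them. Second, the gap between two runs is analysed with a negative drift theorem for processes with self-loops, to show that the leader at time $4n$ is not caught later.

In this paper we avoid both stages by fixing the fitness and asking when it is reached. The time RLS$_k$ needs to come within distance $n/y$ of the optimum is close to

$$n\ln(y/2),\qquad n(y-2)/2,\qquad n(y-2)/3$$

for $k=1,2,3$ respectively, and it is of order $ny^2$ for $k=4,5$. One lemma establishes this for all five algorithms and all distances down to $n^{1/4}$. Below that distance the leader is so far ahead that a crude waiting time bound suffices. All cutoff times are then handled at once.

The techniques we use are known. Doerr, Jansen, Witt and Zarges [3] derived fixed-budget results from concentrated hitting times, and hitting times of intermediate targets are the subject of fixed-target analysis [1]. Our integral is the potential function of variable drift analysis [9, 13]. Lehre and Witt [12] combined this potential with exponential tail bounds. Closest in method is the work of Kötzing and Witt [10], who used it to prove fixed-budget concentration on LeadingOnes and named configurators as a motivation. The drift of RLS$_k$ on OneMax was computed in [2, 4]. Our contribution is the short route from these ingredients to the theorem of [4], which also yields the exact threshold $c^*n$ for the cutoff time.

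One point in the original statement needs care. The proof in [4] follows a comparison only until the leader RLS$_a$ is at distance less than $a$, which it treats as optimal. With this convention we prove all four comparisons with overwhelming probability for every $\kappa\ge cn$. If the runs continue beyond that point, RLS$_4$ beats RLS$_3$ with probability $\Theta(1/n)$ for very large $\kappa$. We prove the theorem about the configurator without the convention, allowing for this effect.

Section 2 contains the definitions and tools. The proof occupies Sections 3.1 and 3.2, and Section 3.3 shows that the results are tight. We do not revisit the results of [4] on Ridge\*, on time-based comparisons, or on sublinear cutoff times.

¹ Theorem numbers and remarks on proofs refer to the arXiv version of [4]. As we recall it, [5] refines the same period-based computation to reach $\kappa\ge0.975n$ and treats all points within distance 2 of the optimum as optimal. We have not rechecked these details. Our proof covers that constant and that variant.

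## 2 Preliminaries

Throughout, $n$ is sufficiently large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $2^{-\Omega(n^\varepsilon)}$ for some constant $\varepsilon>0$. This property survives union bounds over polynomially many events with a common failure bound.

### 2.1 The Target Algorithm: RLS$_k$ on OneMax

The function OneMax counts the one-bits of $x\in\{0,1\}^n$. RLS$_k$ starts from a uniformly random string. In each iteration it flips a uniformly random set of exactly $k$ bits and keeps the result unless the fitness has decreased.

Let $s_t$ be the number of zero-bits after $t$ iterations, which we call the *distance*. It never increases, and it drops by at most $k$ per iteration. We regard every run as continuing forever and write

$$\tau_k(d)=\min\{t\ge0: s_t\le d\},\qquad \min\emptyset=\infty .$$

### 2.2 The Configurator: ParamRLS-F

A *race* consists of independent runs of RLS$_a$ and RLS$_b$, observed for $\kappa$ iterations. One *beats* the other if it ends with higher fitness, or with equal fitness and an earlier last improvement. An *evaluation* consists of $r$ independent races. It is won by the algorithm that wins more races, and ties are broken uniformly at random.

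ParamRLS-F maintains an *active parameter* $k\in\{1,\dots,5\}$, initially uniform. In each step the operator $\pm\{1,2\}$ proposes one of $k-2,k-1,k+1,k+2$ uniformly at random. A proposal outside $\{1,\dots,5\}$ is discarded. Any other proposal is evaluated against $k$, and the winner becomes the active parameter.

### 2.3 Two Standard Tools

The *additive drift theorem* [6] states the following. If a bounded non-negative process $(V_t)$ decreases in conditional expectation by at least $\alpha>0$ whenever $V_t>0$, then its expected time to reach 0 is at most $\mathrm E(V_0)/\alpha$.

We also use a multiplicative Chernoff bound for adapted sequences (see, e.g., [11]). We include its usual proof.

**Lemma 2.1.** *Let $0<\eta\le1$. Let $X_1,\dots,X_t\in[0,M]$ be adapted to a filtration $(\mathcal F_i)$, with $|\mathrm E(X_i\mid\mathcal F_{i-1})-1|\le\eta$ for all $i$. Then $S_t=X_1+\dots+X_t$ satisfies*

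$$\Pr(|S_t-t|\ge2\eta t)\le2\exp\bigl(-\eta^2t/(8M)\bigr).$$

*Proof.* Let $\lambda=\pm\eta/4$. Since $e^{\lambda z}\le1+(\lambda+\lambda^2)z$ for $z\in[0,1]$,

$$\mathrm E\bigl(e^{\lambda X_i/M}\mid\mathcal F_{i-1}\bigr)\le \exp\bigl((\lambda+3\eta^2/8)/M\bigr).$$

Hence $\mathrm E(e^{\lambda(S_t-t)/M})\le e^{3\eta^2t/(8M)}$. For each sign of $\lambda$, apply Markov's inequality with threshold $e^{\eta^2t/(2M)}$. ∎

## 3 ParamRLS-F for RLS$_k$ and OneMax

We first determine the hitting times of RLS$_k$ for $k\le5$. From them we obtain the outcome of a race, and then the behaviour of the configurator.

### 3.1 Analysis of RLS$_k$ on OneMax

Fix a constant $0<\gamma<1$, and suppose that the current distance is $s=xn$ with $n^\gamma\le s\le2n/3$. A mutation flips exactly $i$ zero-bits with probability

$$\binom si\binom{n-s}{k-i}\Big/\binom nk=(1+o(1))\binom ki x^i(1-x)^{k-i},$$

and the distance then drops by $\max\{2i-k,0\}$. Thus, uniformly in $s$,

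$$\mathrm E(s_{t}-s_{t+1}\mid s_t=s)=(1+o(1))\,h_k(s/n),\tag{1}$$

where

$$h_k(x)=\sum_{i>k/2}(2i-k)\binom ki x^i(1-x)^{k-i}=\begin{cases}x,&k=1,\\ kx^2,&k=2,3,\\ kx^3(2-x),&k=4,5.\end{cases}$$

Each $h_k$ is increasing on $[0,1]$ and at most 5 there. For $y\ge1$ define

$$H_k(y)=\int_{1/y}^{1/2}\frac{dx}{h_k(x)} .$$

The following lemma is the core of the proof. It measures progress on a scale on which every iteration gains about 1 in expectation.

**Lemma 3.1.** *Let $k\le5$, and let $\gamma,\delta\in(0,1)$ and $\beta\in(0,1/2)$ be constants. W.o.p., for all integers $d$ with $n^\gamma\le d\le\beta n$,*

$$(1-\delta)\,nH_k(n/d)\le\tau_k(d)\le(1+\delta)\,nH_k(n/d).$$

*Proof.* All estimates below are uniform in $d$, so by a union bound we may fix $d$. By Hoeffding's inequality [7], $|s_0-n/2|\le n^{3/4}$ with probability at least $1-2e^{-2\sqrt n}$. We condition on such a value of $s_0$. Put

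$$G(s)=nH_k(n/s)=\int_s^{n/2}\frac{du}{h_k(u/n)},\qquad g=G(d),\qquad M=\frac6{h_k(d/n)}\ge1 .$$

Then $g\ge G(\beta n)=\Omega(n)$ and $|G(s_0)|=O(n^{3/4})=o(g)$. On the interval $[d,d/(2\beta)]\subseteq[d,n/2]$ the integrand is $\Omega(M)$, so $g/M=\Omega(d)$.

Let $X_t=G(s_t)-G(s_{t-1})$ if $s_{t-1}>d$, and let $X_t=1$ otherwise. In the first case the distance drops by at most $5=o(s_{t-1})$. Over such a step the integrand changes only by a factor $1+o(1)$, so

$$X_t=(1+o(1))\,\frac{s_{t-1}-s_t}{h_k(s_{t-1}/n)} .$$

In both cases $0\le X_t\le M$, and by (1) the expectation of $X_t$ given the past is $1+o(1)$.

The sum $S_t=X_1+\dots+X_t$ equals $G(s_t)-G(s_0)$ up to time $\tau_k(d)$ and increases afterwards. Since $G$ is strictly decreasing,

$$\tau_k(d)\le t\iff S_t\ge g-G(s_0).\tag{2}$$

Apply Lemma 2.1 with $\eta=\delta/8$ at the two times $t_\pm=\lfloor(1\pm\delta)g\rfloor\le 2g$. Except with probability $e^{-\Omega(g/M)}=e^{-\Omega(d)}$, we have $|S_{t_\pm}-t_\pm|\le\delta g/2$. As $G(s_0)=o(g)$, this gives $S_{t_-}<g-G(s_0)\le S_{t_+}$. By (2), $t_-<\tau_k(d)\le t_+$, which is the claim. ∎

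We now compare the integrals. For $y\ge2$, the substitution $x=1/v$ gives

$$H_1(y)=\ln\frac y2,\qquad H_2(y)=\frac{y-2}2,\qquad H_3(y)=\frac{y-2}3,\tag{3}$$

and for $k=4,5$ it gives

$$H_k(y)=\frac1k\int_2^y\frac{v^2\,dv}{2v-1}\ge\frac15\int_2^y\frac{2v+1}4\,dv=\frac{(y-2)(y+3)}{20}.\tag{4}$$

Let $c^*$ be the unique positive solution of $e^c=1+3c/2$. Since $e^{2/3}<2$ and $e^{4/5}>11/5$, we have $2/3<c^*<4/5$. The pairs of configurations we need are

$$P=\{(1,2),\,(1,3),\,(3,4),\,(3,5)\}.$$

**Lemma 3.2.** *For every $y_0>2+3c^*$ there is $\rho>1$ such that $H_b(y)\ge\rho H_a(y)$ for all $y\ge y_0$ and all $(a,b)\in P$.*

*Proof.* The function $H_1$ is strictly concave, $H_3$ is affine, and both vanish at 2. So $H_3/H_1$ is strictly increasing for $y>2$. By the definition of $c^*$, this ratio equals 1 at $y=2+3c^*$. Together with $H_2\ge H_3$, this settles $a=1$. For $a=3$ we have $y>4$, so (3) and (4) give $H_b(y)/H_3(y)\ge3(y+3)/20\ge21/20$. ∎

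### 3.2 $k=1$ is Identified for Cutoff Times above $c^*n$

An algorithm wins a race if it is the first to reach its opponent's final fitness. Hitting times therefore decide races at all cutoff times, including races settled by the tie-breaking rule.

**Theorem 3.3.** *Let $c>c^*$ be a constant, $\kappa\ge cn$ and $(a,b)\in P$. W.o.p. both of the following hold.*

1. *RLS$_a$ reaches a distance less than $a$ while RLS$_b$ is still at a distance greater than $n^{1/4}$.*
2. *RLS$_a$ beats RLS$_b$, unless $a=3$ and RLS$_b$ has found $1^n$ by time $\kappa$.*

*Proof.* Choose a constant $c'\in(c^*,c)$ and put

$$y_0=2+3c',\qquad d_0=\lfloor n/y_0\rfloor,\qquad m=\lceil n^{1/4}\rceil .$$

Take $\rho$ from Lemma 3.2. Choose a constant $\delta\in(0,1)$ so small that $(1+\delta)c'<c$ and $1+\delta\le(1-\delta)^2\rho$. Since $H_a(y_0)\le H_3(y_0)=c'$, Lemmas 3.1 and 3.2 show that w.o.p.

$$\tau_a(d_0)\le\kappa\qquad\text{and}\qquad\tau_a(d)\le(1-\delta)\tau_b(d)<\tau_b(d)\quad\text{for } m\le d\le d_0.\tag{5}$$

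Next we treat distances below $m$. Let $j=1$ if $a=1$, and $j=2$ if $a=3$. As long as RLS$_a$ has at least $j$ zero-bits, it flips $j$ specified ones with probability at least $n^{-j}$, and doing so is an improvement. The wait for an improvement thus exceeds $\lceil n^{j+1/8}\rceil$ with probability at most $\exp(-n^{1/8})$. At most $m$ improvements remain after time $\tau_a(m)$, so w.o.p.

$$\tau_a(j-1)\le\tau_a(m)+O(n^{j+3/8}).$$

By (3) and (4), $H_b(y)=\Omega(y^j)$. Lemma 3.1 therefore gives $\tau_b(m)=\Omega(n^{1+3j/4})$ w.o.p. Since $j+3/8<1+3j/4$ for $j\le2$, it follows from (5) that

$$\tau_a(j-1)\le(1-\delta+o(1))\,\tau_b(m)<\tau_b(m).$$

This proves the first statement. Since hitting times are non-increasing in $d$, it also extends (5) to

$$\tau_a(d)<\tau_b(d)\qquad\text{for all } j-1\le d\le d_0.\tag{6}$$

Let $D$ be the distance of RLS$_b$ at time $\kappa$. If $D>d_0$, then RLS$_a$ wins because $\tau_a(d_0)\le\kappa$. If $j-1\le D\le d_0$, then $\tau_a(D)<\tau_b(D)\le\kappa$ by (6). So RLS$_a$ either ends at a distance less than $D$, or ends at distance $D$ with the earlier last improvement. In both cases it wins. The only remaining case is $D<j-1$, that is, $a=3$ and $D=0$. ∎

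By the first statement, the exception does not arise if the race ends once RLS$_a$ is at a distance less than $a$. Taking $c=4$ thus gives Theorem 4.4 of [4] under the convention used in its proof. The exception also disappears if all points within distance 2 of $1^n$ are given optimal fitness, since we may then replace $D$ by $\max\{D,2\}$. From now on we use neither convention and bound the probability of the exception instead.

**Lemma 3.4.** *For $k\in\{3,4,5\}$, the probability that RLS$_k$ ever finds $1^n$ is $O(1/n)$.*

*Proof.* The run starts at $1^n$ with probability $2^{-n}$. Otherwise it can enter $1^n$ only from distance exactly $k$. At that distance, one mutation leads to $1^n$, whereas $k(n-k)$ mutations lead to distance $2<k$. The run never returns to a distance it has left, so the probability is at most $2^{-n}+1/(1+k(n-k))$. ∎

We can now prove the main theorem. The case $c=4$ is Theorem 4.5 of [4].

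**Theorem 3.5.** *Let $c>c^*$ be a constant. Consider ParamRLS-F tuning RLS$_k$ for OneMax over $k\in\{1,\dots,5\}$, with the operator $\pm\{1,2\}$, any cutoff time $\kappa\ge cn$, and a polynomial number $r\ge1$ of races per evaluation. The expected number of evaluations until the active parameter first equals 1 is at most 8. After a polynomial number $T=\Omega(n^\varepsilon)$ of evaluations, for any constant $\varepsilon>0$, the configurator returns $k=1$ w.o.p. Both claims hold whether or not discarded proposals are counted as evaluations.*

*Proof.* By Theorem 3.3 and a union bound, RLS$_1$ wins an evaluation against RLS$_2$ or RLS$_3$ w.o.p. In an evaluation of RLS$_3$ against RLS$_4$ or RLS$_5$, the expected number of races that RLS$_3$ fails to win is $O(r/n)$, by Theorem 3.3 and Lemma 3.4. By Markov's inequality, it wins more than half of the races with probability $1-O(1/n)$.

Give the parameter values $1,2,3,4,5$ the potentials $0,16,14,23,23$. Suppose first that $a$ always wins against $b$ for $(a,b)\in P$. Whatever the outcomes of the other evaluations, the decreases in potential, summed over the feasible proposals, are at least as follows.

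| Active parameter | Feasible proposals | Sum of decreases |
|---|---|---|
| 2 | 1, 3, 4 | $16+0-7=9$ |
| 3 | 1, 2, 4, 5 | $14-2+0+0=12$ |
| 4 | 2, 3, 5 | $0+9+0=9$ |
| 5 | 3, 4 | $9+0=9$ |

Allowing for the failure probabilities, the expected decrease per evaluation is at least $3-O(1/n)$. By the additive drift theorem, the value 1 is reached after at most $23/3+O(1/n)<8$ evaluations in expectation, from any initial value. If discarded proposals are counted, the expected decrease is at least $9/4-O(1/n)$. The expected initial potential is $76/5$, so the bound becomes $304/45+O(1/n)<8$.

Under either way of counting, each feasible proposal has probability at least $1/4$. From any value, the configurator therefore reaches 1 within two evaluations with probability at least $1/16-O(1/n)$, going through 3 if necessary. So it reaches 1 within $T$ evaluations with probability $1-2^{-\Omega(T)}$. By a union bound, w.o.p. RLS$_1$ loses none of the at most $T$ evaluations that follow. ∎

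### 3.3 The Results are Tight

This section is not needed for the main theorem. We first show that $c^*$ cannot be replaced by a smaller constant.

**Theorem 3.6.** *Let $0<c<c^*$ be a constant and $\kappa=\lfloor cn\rfloor$. Then RLS$_3$ beats RLS$_1$ w.o.p. For every $T\ge1$ and polynomial $r$, ParamRLS-F returns $k=1$ with probability at most $3/4+o(1)$.*

*Proof.* Since $0<c<c^*$, there is a constant $y$ with $2e^c<y<2+3c$. By (3), $H_3(y)<c<H_1(y)$. For $d=\lfloor n/y\rfloor$, Lemma 3.1 gives $\tau_3(d)\le\kappa<\tau_1(d)$ w.o.p., and then RLS$_3$ wins.

Now consider the last evaluation. If the active parameter is 1, it meets 3 with probability at least $1/4$, and then it loses w.o.p. Otherwise, 1 is proposed with probability at most $1/3$. ∎

Finally, we show that the exception in Theorem 3.3 matters only for very large cutoff times, and that there it cannot be removed.

**Theorem 3.7.** *Let $c>c^*$ and $0<\varepsilon<1$ be constants. For $cn\le\kappa\le n^{3-\varepsilon}$, RLS$_3$ beats both RLS$_4$ and RLS$_5$ w.o.p. For $\kappa\ge n^5$, RLS$_4$ beats RLS$_3$ with probability $\Theta(1/n)$.*

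*Proof.* Let $b\in\{4,5\}$. By Lemma 3.1 and (4), w.o.p.

$$\tau_b(0)\ge\tau_b(\lceil n^{\varepsilon/3}\rceil)=\Omega(n^{3-2\varepsilon/3}).$$

The first claim now follows from Theorem 3.3. The upper bound in the second claim follows from Theorem 3.3 and Lemma 3.4.

For the lower bound, RLS$_4$ starts at an even distance of at least 6 with probability $1/2-o(1)$. Its improvements have size 2 or 4. They occur with probability at least $n^{-3}$ per iteration while the distance is at least 3. The run therefore almost surely visits distance 6 or distance 4. From distance 6, there are $20(n-6)$ mutations leading to distance 4 and 15 leading to distance 2. From distance 4, the next improvement reaches $1^n$ with probability $1/(4n-15)$. Hence RLS$_4$ finds $1^n$ with probability $\Omega(1/n)$.

W.o.p. each of its at most $n$ improvements takes at most $n^4$ iterations, so the same bound holds for finding $1^n$ by time $n^5$. Independently, RLS$_3$ never finds $1^n$ with probability $1-O(1/n)$, by Lemma 3.4. ∎

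## 4 Conclusions

We have reproved the theorem of Hall, Oliveto and Sudholt that ParamRLS-F identifies $k=1$ on OneMax with a linear cutoff time. A race is won by the algorithm that first reaches its opponent's final fitness, so it suffices to estimate the hitting times of each run separately. One Chernoff bound reduces these to the integrals (3) and (4). The proof needs no division into periods, no numerical computation and no analysis of the gap between two runs.

The same integrals locate the threshold for the cutoff time at $c^*n\approx0.763n$, where RLS$_1$ overtakes RLS$_3$. We have not determined how the configurator behaves for $\kappa=(c^*+o(1))n$.

## References

[1] M. Buzdalov, B. Doerr, C. Doerr and D. Vinokurov. Fixed-target runtime analysis. arXiv:2004.09613, 2020.

[2] B. Doerr, C. Doerr and J. Yang. Optimal parameter choices via precise black-box analysis. *Theoretical Computer Science*, 801:1–34, 2020.

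[3] B. Doerr, T. Jansen, C. Witt and C. Zarges. A method to derive fixed budget results from expected optimisation times. In *Proc. GECCO 2013*. ACM, 2013.

[4] G. T. Hall, P. S. Oliveto and D. Sudholt. On the impact of the cutoff time on the performance of algorithm configurators. In *Proc. GECCO 2019*, pages 907–915. ACM, 2019. arXiv:1904.06230.

[5] G. T. Hall, P. S. Oliveto and D. Sudholt. On the impact of the performance metric on efficient algorithm configuration. *Artificial Intelligence*, 303:103629, 2022.

[6] J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127:57–85, 2001.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] F. Hutter, H. H. Hoos, K. Leyton-Brown and T. Stützle. ParamILS: an automatic algorithm configuration framework. *Journal of Artificial Intelligence Research*, 36:267–306, 2009.

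[9] D. Johannsen. *Random Combinatorial Structures and Randomized Search Heuristics*. PhD thesis, Universität des Saarlandes, 2010.

[10] T. Kötzing and C. Witt. Improved fixed-budget results via drift analysis. arXiv:2006.07019, 2020.

[11] W. Kuszmaul and Q. Qi. The multiplicative version of Azuma's inequality, with an application to contention analysis. arXiv:2102.05077, 2021.

[12] P. K. Lehre and C. Witt. General drift analysis with tail bounds. arXiv:1307.2559, 2013.

[13] B. Mitavskiy, J. E. Rowe and C. Cannings. Theoretical analysis of local search strategies to optimize network communication subject to preserving the total number of links. *International Journal of Intelligent Computing and Cybernetics*, 2:243–284, 2009.
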